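\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\L{{\bf L}}
\def\C{{\cal C}}
\def\PP{{\cal P}}
\def\bfk{{\bf k}}
\def\bfn{{\bf n}}
\def\bfu{{\bf u}}
\def\bfe{{\bf e}}
\def\bff{{\bf f}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\title{Controllability of an artificial root by pushing and retracting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the flexible artificial root of Ancona, Bressan and Chiri, growing in $\R^3$ among rigid obstacles with $\C^2$ boundary, with no soil resistance. The tip can be steered with curvature at most $\kappa_0$, and the root can retract finitely many times. If some open cone with vertex at the base is free of obstacles, we prove that, for every $\kappa_0>0$, the tip can be brought to any point in the component of free space containing the base. Under a static condition on the walls accessible from the base, the whole root can approximate any rectifiable curve issuing from the base within this component. The condition holds in the previous setting, unless the component is the exterior of a ball. It also holds in any circular borehole, and for a nonempty open set of base points in every bounded cavity whose wall has no spherical piece. In all these cases, an open target remains reachable in soil which is sufficiently soft, depending on the target. As in the original model, self-contact is ignored.
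\end{abstract}

\section{Introduction}

An artificial root is a robot which advances by adding material at its tip. In the model of Ancona, Bressan and Chiri \cite{ABC} it is a curve, whose newly formed part can be given a curvature not larger than $\kappa_0$. When an obstacle is met, the root may withdraw to a shorter length and try again. Two versions are proposed in \cite{ABC}. A rigid root never moves the portion already grown, while a flexible root bends permanently under the reaction of the obstacle. The device is meant to reach a target, such as a cavity under the rubble of an earthquake.

Our aim is to find out which targets can be reached. For the rigid root the curvature bound is a severe restriction. In a cavity of diameter $d\ll1/\kappa_0$ the tip stays within distance $O(\kappa_0d^2)$ of its initial ray, no matter how often it restarts. We show that for the flexible root this restriction disappears. Let $D\subset\R^3$ be the component of free space containing the base. Assume that the obstacle is nonempty, with $\C^2$ boundary, and that the soil offers no resistance, as in the simulations of \cite{ABC}. Then the following holds for every $\kappa_0>0$ and every initial direction.
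\begin{itemize}
\item[{\bf (I)}] If the base sees a patch of sky, that is, if $D$ contains an infinite open cone with vertex at the base, then the tip can be brought exactly to any point of $D$.
\item[{\bf (II)}] If the normal forces at the wall points accessible from the base generate a plane of couples (condition {\bf (H)} below), then the root can approximate in $W^{1,1}$ any rectifiable curve in $D$ issuing from the base, and match its endpoint exactly.
\end{itemize}
These results are Corollary~\ref{c:main} and Theorem~\ref{t:main}. Condition {\bf (H)} is automatic in case {\bf (I)}, unless $D$ is the exterior of a ball. It is also satisfied if the base lies in an arbitrarily short circular borehole, or near a suitable deepest point of a bounded cavity without spherical pieces. The passages leading to the target can be arbitrarily narrow, tortuous and branched.

The strategy does not guide the tip through these passages. Instead, the root repeatedly taps on walls accessible from the base, and retracts. Each tap bends the whole body slightly. In this way a long hairpin loop is fed into the passage, without touching its sides. When the bend of the hairpin has arrived at the target, the root retracts up to the bend. The main difficulty is that consecutive taps require very different directions, while $\kappa_0$ may be tiny. We overcome it by exciting a buckling wave concentrated at the tip. This stores any finite list of directions in an arbitrarily short piece of root, from which they are later recovered by retraction.

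The obstacle reaction used here goes back to Bressan, Palladino and Shen \cite{BPS}, and the well-posedness of their stem model was proved in \cite{BP}. These papers and \cite{ABC} are concerned with the Cauchy problem. In robotics, contact has been exploited in planning algorithms for growing robots, notably by Greer et al.\ \cite{G} for a planar kinematic model. We know of no earlier controllability theorem for the flexible root. Three known ideas enter our proofs. Under pure couples, the tangent vectors obey the Bloch equations with an inhomogeneous field, and we use the polynomial approximation argument of Li and Khaneja \cite{LK}; see also \cite{ABS}. The duality between normal forces and rigid motions comes from the theory of frictionless grasps \cite{MSS}. The passage from a growing linear mode to a nonlinear solution follows a familiar scheme in hydrodynamic instability \cite{Gr}.

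Section~\ref{s:2} describes the model, and Section~\ref{s:3} studies the forces which the obstacle can supply. In Section~\ref{s:4} we show how to apply these forces and how to store directions. The main theorem is proved in Section~\ref{s:5}. Section~\ref{s:6} deals with soft soil and unknown environments, and lists what is left open.

\section{Modeling a flexible root with restarts}\label{s:2}

Throughout the paper, the obstacle $\Omega\subset\R^3$ is a nonempty open set with $\C^2$ boundary and outer unit normal $\bfn$. It need not be bounded or connected. The base is at the origin $0\notin\overline\Omega$, and $D$ is the connected component of $\R^3\setminus\overline\Omega$ containing it. We call $\phi$ the signed distance from $\partial\Omega$, positive outside $\overline\Omega$. It is $\C^2$ near $\partial\Omega$. A bound $\kappa_0>0$ and an initial direction $\bfk_0\in S^2$ are fixed.

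\subsection{Growth, pushing and retraction}

Following \cite{ABC}, time is identified with the current length. The root is a curve $\gamma(t,s)=\int_0^s\bfk(t,\sigma)\,d\sigma$, $s\in[0,t]$, with $|\bfk|=1$, $\bfk(t,0)=\bfk_0$, and tip $P(t)=\gamma(t,t)$. Setting $\bfk(t,s)=\bfk(t,t)$ for $s>t$, the equations for the body and the tip can be written together as
\begin{equation}\label{model}
\bfk_t(t,s)=\Big(\int_0^{s\wedge t}\omega(t,\sigma)\,d\sigma+{\bf 1}_{\{s>t\}}\,\bfu(t)\Big)\times\bfk(t,s),\qquad|\bfu(t)|\le\kappa_0 .
\end{equation}
The control $\bfu$ is measurable. We require that $\gamma(t,\cdot)\in{\bf H}^2$ stay outside $\Omega$, that $\bfk$ be Lipschitz in $t$ uniformly in $s$, and that $\omega(t,\cdot)$ solve the following problem for a.e.\ $t$.

\begin{itemize}
\item[{\bf (OP)}] {\it Given the soil hardness $h\ge0$ and a constant $\alpha>0$, minimize over $\omega\in\L^2$
\[
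\int_0^t|\omega|^2ds+\int_0^th(\gamma)\,|\gamma_t\times\bfk|\,ds+\alpha\,h(P)\,\la\dot P,\bfk(t,t)\ra_+\,,
\]
where $\gamma_t(s)=\int_0^s\omega(\sigma)\times(\gamma(s)-\gamma(\sigma))\,d\sigma$ and $\dot P=\bfk(t,t)+\gamma_t(t)$. The constraints are $\la\bfn,\gamma_t\ra\ge0$ at all contact points, and $\la\bfn,\dot P\ra\ge0$ if $P\in\partial\Omega$.}
\end{itemize}

Until Section~\ref{s:6} we take $h\equiv0$. Only two regimes will occur. If there is no contact, then $\omega=0$. If the tip alone touches $\partial\Omega$, and $\la\bfn,\bfk(t,t)\ra<0$, the constraints reduce to $\int_0^t\la\omega,m_P(\gamma)\ra\,ds\ge-\la\bfn,\bfk(t,t)\ra$, where
\[
m_P(x)\doteq(P-x)\times\bfn(P).
\]
Hence
\begin{equation}\label{push}
\omega(t,s)=\frac{-\la\bfn(P),\bfk(t,t)\ra}{\int_0^t|m_P(\gamma(t,\sigma))|^2d\sigma}\;m_P(\gamma(t,s)).
\end{equation}
The denominator vanishes only for a straight root hitting the wall perpendicularly, which is a breakdown configuration in the sense of \cite{ABC,BPS}. A restart replaces the curve by its restriction to a shorter interval.

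\begin{definition}\label{d:plan}
A {\bf plan} is a finite list of attempts $(\bfu_i,\Delta_i,\ell_i)$, followed by a pair $(\bfu_*,\Delta_*)$. The root starts with length zero. In the $i$-th attempt it grows with control $\bfu_i$ (a function of the time elapsed in this attempt) until the tip meets $\partial\Omega$. It keeps growing with $\bfu=0$ for a time $\Delta_i$, then retracts to the shorter length $\ell_i$. After the last attempt it grows with control $\bfu_*$ for a time $\Delta_*\ge0$.

The plan is {\bf admissible} if in every attempt the tip does meet $\partial\Omega$, all contacts occur at the tip and are transversal, the denominator in \eqref{push} never vanishes, and there is no contact in the final stage. The resulting curve is then called {\bf reachable}.
\end{definition}

Reachable curves lie in $D$. Their class is closed under truncation, and under prolongation inside $D$ with curvature $\le\kappa_0$. All the solutions we need will be constructed directly.

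\subsection{Accessible points}

By an {\it arc} we mean a $\C^2$ curve $\Gamma$ with unit speed and curvature $<\kappa_0$. In the absence of contact, the root follows it by using $\bfu=\Gamma'\times\Gamma''$. A point $P\in\partial\Omega$ is {\it accessible} from the state $(x,v)\in D\times S^2$ if some arc starts at $x$ in the direction $v$, and remains in $D$ until it ends transversally at $P$.

Adding to $\Gamma$ small affine functions multiplied by cutoffs near the two ends, and reparameterizing, one can perturb arbitrarily its initial and terminal states. An arc contained in $D$ remains in $D$ under small perturbations. By transversality, accessibility is an open condition on $(x,v,P)\in D\times S^2\times\partial\Omega$.

The functions $m_P$ belong to the six-dimensional space of {\it moment fields} $m(x)=M+F\times x$. Those with $F=0$ are called {\it couples}. For an open set $V\subset D\times S^2$, we denote by $\PP(V)$ the set of points accessible from every state in $V$, and by $C(V)$ the closed convex cone generated by $\{m_P\,;\ P\in\PP(V)\}$. Our static condition is the following.

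\begin{itemize}
\item[{\bf (H)}] {\it There exist a ball $B\subset D$ centered at the origin and a set $\PP\subset\partial\Omega$ with two properties. Every $P\in\PP$ is accessible from every $x\in B$, for some initial direction depending on $x$ and $P$. The closed convex cone generated by $\{m_P\,;\ P\in\PP\}$ contains a two-dimensional space of couples.}
\end{itemize}

Nothing is assumed about the ability of the root to turn toward these directions.

\section{Forces supplied by the obstacle}\label{s:3}

Moment fields are in duality with the rigid velocity fields $\xi(x)=a+q\times x$, through the pairing $\la\xi,m\ra=\la a,F\ra+\la q,M\ra$. In particular $\la\xi,m_P\ra=\la\xi(P),\bfn(P)\ra$. We call $q$ the angular part of $\xi$. The dual of a closed convex cone $C$ consists of all $\xi$ which are nonnegative on $C$. By the bipolar theorem, {\it if all angular parts in the dual cone lie on one line, then $C$ contains the plane of couples orthogonal to this line.}

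Let $d(x)$ be the distance from $x$ to $\R^3\setminus D$. At every $z\in D$ where $d$ is differentiable there is a unique nearest point $\pi(z)\in\partial\Omega$, and $\nabla d(z)=\bfn(\pi(z))$ is parallel to $z-\pi(z)$. Thus
\begin{equation}\label{dual}
m_{\pi(z)}(x)=(z-x)\times\nabla d(z),\qquad\la\xi,m_{\pi(z)}\ra=\la\xi(z),\nabla d(z)\ra .
\end{equation}
Let $\chi_\ve$ be a radial mollifier, positive exactly on $B(0,\ve)$, and set $d_\ve=\chi_\ve*d$. If $B(y,\ve)\subset D$, then
\begin{equation}\label{aver}
\int\chi_\ve(y-z)\,m_{\pi(z)}(x)\,dz=(y-x)\times\nabla d_\ve(y).
\end{equation}
Indeed, $\chi_\ve(y-z)(z-y)$ is the gradient of a compactly supported function of $z$, so its cross product with $\nabla d$ has zero integral.

For $v\in S^2$, let $r(v)=\inf\{s>0\,;\ sv\in\partial\Omega\}\in\,]0,+\infty]$. Set
\[
U(v)=\{v'\in S^2;\ |v'-v|<\delta_0\},\qquad V(v)=B(0,\delta_0)\times U(v).
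\]
We fix $\delta_0\in\,]0,1[$ so small that, from every state in $V(v)$, some arc merges inside $B(0,d(0)/2)$ into any prescribed ray $\R_+v'$ with $v'\in U(v)$.

\begin{lemma}\label{l:vis}
If $v'\in U(v)$ and $r(v')<\infty$, then $\PP(V(v))$ contains a neighborhood of $r(v')v'$ in $\partial\Omega$.
\end{lemma}

\begin{proof}
Write $r=r(v')$ and $\bfn=\bfn(rv')$, so that $\la\bfn,v'\ra\le0$. Consider the curve $s\mapsto sv'+\ve\chi(s)(r-s)\bfn$, where the cutoff $\chi\ge0$ has small support and equals $1$ near $r$. Close to $rv'$, the function $\phi$ increases in the direction $\bfn$. For small $\ve>0$ we thus get an arc which lies in $D$ for $s<r$ and ends transversally at $rv'$. Its endpoint can be perturbed without changing the part inside $B(0,d(0)/2)$.
\end{proof}

\begin{lemma}\label{l:sky}
Assume that $D$ contains an open cone with vertex at the origin, and let $v$ be a unit vector in this cone. Then either $C(V(v))$ contains a plane of couples, or else $D$ is the exterior of a ball and $\partial D\subset\PP(V(v))$.
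\end{lemma}

\begin{proof}
{\bf 1.} By compactness there is $R>0$ such that any two states $(x,w)$, $(x',w')$ with $|x-x'|\le1$ can be joined in $\R^3$ by an arc of length $<R$, straight near its ends. Let $G$ be the component of $\{d>R\}$ which contains the points $sv'$, for all large $s$ and all $v'$ near $v$. Concatenating such arcs, from $V(v)$ we can reach inside $D$ every state in $G\times S^2$. Continuing along a segment, we see that $\PP(V(v))$ contains all nearest points on $\partial\Omega$ of points of $G$.

If $\xi$ lies in the dual cone of $C(V(v))$, then \eqref{dual} gives $\la\xi,\nabla d\ra\ge0$ a.e.\ in $G$. Hence $d$ is nondecreasing along the orbits of $\xi$ in $G$, and the forward flow of $\xi$ maps $G$ into itself.

\step2 If $C(V(v))$ contains no plane of couples, two fields in the dual cone have independent angular parts. Rotations about two distinct axes generate $SO(3)$, and by periodicity positive angles suffice. Therefore every $Q\in SO(3)$ is the linear part of an isometry mapping $G$ into itself. It follows that $G$ contains the far part of an open cone around each direction. Thus $E=\R^3\setminus G$ is compact, and it contains $\overline\Omega$.

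The inverses of these isometries map $E$ into itself, so they fix the center $x_0$ of the smallest ball containing $E$. Hence $G$ is invariant under all rotations about $x_0$. Being connected, it has the form $\{|x-x_0|>R'\}$. Since $d=R$ on $\partial G$, the set $\overline\Omega$ is contained in the closed ball of radius $R'-R$ about $x_0$, and contains its whole boundary. Therefore $D$ is the exterior of this ball. By step {\bf 1}, $\partial D\subset\PP(V(v))$.
\end{proof}

\begin{lemma}\label{l:H}
In each of the following cases, {\bf (H)} holds for every $\kappa_0>0$.
\begin{itemize}
\item[(a)] $D$ contains an open cone with vertex at the base, and is not the exterior of a ball.
\item[(b)] The base lies in an open circular cylinder of finite height, contained in $D$, whose lateral surface is part of $\partial\Omega$.
\item[(c)] $D$ is bounded, $\partial D$ contains no open piece of a sphere, and the base is sufficiently close to a suitable point $y_0$ where $d$ attains its maximum. The point $y_0$ and its neighborhood depend only on $D$.
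\end{itemize}
\end{lemma}

\begin{proof}
{\bf 1.} Case (a) follows from Lemma~\ref{l:sky}. In case (b), each lateral point is reached from each interior point by a transversal segment. Two points at different heights on opposite generators produce a couple. Up to positive factors, all couples orthogonal to the axis arise in this way.

\step2 In case (c), let $y_\ve$ maximize $d_\ve$. Along a sequence $\ve\to0$, these points converge to a maximum point $y_0$ of $d$. The nearest points to $y_0$ on $\partial\Omega$ form a compact set, and are reached from $y_0$ by perpendicular segments. Hence all points in a neighborhood $\PP\subset\partial\Omega$ of this set are reached by transversal segments from all points in a ball around $y_0$. Fix $\ve$ so small that $\pi(z)\in\PP$ for a.e.\ $z\in B'\doteq B(y_\ve,\ve)\subset D$.

Let $\la\xi,m_P\ra\ge0$ for all $P\in\PP$. Since $\nabla d_\ve(y_\ve)=0$, from \eqref{dual}--\eqref{aver} we get $\la\xi,\nabla d\ra=0$ a.e.\ in $B'$. The rigid fields with this last property form a Lie algebra. If their angular parts lie on one line, {\bf (H)} holds. Otherwise they fill $\R^3$. By the Levi--Malcev theorem, the algebra then contains all infinitesimal rotations about some point $x_0$.

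Take a point $z\in B'$ where $d$ is differentiable. For rotations $Q$ about $x_0$ close to the identity one has $\pi(Qz)=Q\pi(z)$, and the normal at this point is the rotated normal. This excludes $\pi(z)=x_0$. The points $Q\pi(z)$ thus cover an open piece of a sphere in $\partial D$, against the assumption.
\end{proof}

The field $x\times\bfe$ is the moment of the force $-\bfe$, acting along the line $\R\bfe$. We shall need such a force, together with two planar perturbations.

\begin{definition}\label{d:axis}
A unit vector $\bfe$ is an {\bf axis} if there exist an open neighborhood $V$ of $(0,\bfe)$, orthonormal vectors $\bff_1,\bff_2\perp\bfe$, pairs $(b_i,c_i)\ne(0,0)$ and $p_0>0$ such that $C(V)$ contains the fields
\begin{equation}\label{axis}
m(x)=x\times\bfe+p\,(b_i\bfe-c_ix)\times\bff_i\,,\qquad|p|\le p_0,\quad i=1,2 .
\end{equation}
\end{definition}

\begin{lemma}\label{l:axis}
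An axis always exists.
\end{lemma}

\begin{proof}
{\bf 1.} Let $r_0=d(0)$, and let $y_\ve$ minimize $d_\ve$ on the sphere $|y|=r_0/2$. Along a sequence $\ve\to0$ we have $y_\ve\to r_0v/2$, where $r_0v\in\partial\Omega$ is a nearest point to the origin. The only nearest point to $r_0v/2$ is $r_0v$. Hence $\pi(z)\to r_0v$ and $\nabla d(z)\to-v$, uniformly for $z\in B(y_\ve,\ve)$.

Fix a small $\ve$, and set $y=y_\ve$, $\bfe=y/|y|$, $V=V(v)$. Then $(0,\bfe)\in V$, and $\pi(z)\in\PP(V)$ for a.e.\ $z\in B(y,\ve)$ by Lemma~\ref{l:vis}. By minimality $\nabla d_\ve(y)$ is parallel to $\bfe$, so $\nabla d_\ve(y)=-\lambda\bfe$ with $\lambda>0$. The field in \eqref{aver} is thus $\lambda\,x\times\bfe$.

\step2 Let $\cal W$ be the range of the linear map
\[
\psi\ \mapsto\ \int\chi_\ve(y-z)\,\psi(z)\,m_{\pi(z)}\,dz,\qquad\psi\in\L^\infty .
\]
Nonnegative functions are mapped into $C(V)$, and $\psi\equiv1/\lambda$ is mapped to $x\times\bfe$. Hence $C(V)$ contains a neighborhood of $x\times\bfe$ in $\cal W$. A linear functional vanishing on $\cal W$ vanishes on $m_{\pi(z)}$ for a.e.\ $z\in B(y,\ve)$. Therefore the derivatives of \eqref{aver} with respect to $y$ lie in $\cal W$.

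By the symmetry of the Hessian, there are orthonormal $\bff_1,\bff_2\perp\bfe$ with $D^2d_\ve(y)\bff_i=c_i\bff_i+c_i'\bfe$. The derivative of \eqref{aver} in the direction $\bff_i$ is
\[
\big((\lambda+c_ir_0/2)\,\bfe-c_ix\big)\times\bff_i-c_i'\,x\times\bfe .
\]
This yields \eqref{axis} with $b_i=\lambda+c_ir_0/2$.
\end{proof}

\section{Construction of reachable curves}\label{s:4}

\subsection{Marked curves}

We shall take limits of reachable curves, while remembering the tangent directions at finitely many points. From now on a {\it curve} is a Lipschitz map $\gamma:[0,L]\to D$, $L\ge0$, with $\gamma(0)=0$ and with unit tangent $\bfk=\gamma'$. When computing $\L^1$ distances, we extend $\bfk$ by zero for $s>L$.

\begin{definition}
A {\bf marked curve} $Z$ is a curve together with a list of marks $(s_j,v_j)$, where $0\le s_1\le\dots\le s_N=L$ and $v_j\in S^2$. Its tip state is $(\gamma(L),v_N)$. For fixed $N$ we use the distance $\|\bfk-\tilde\bfk\|_{\L^1}+\sum_j(|s_j-\tilde s_j|+|v_j-\tilde v_j|)$.

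We say that $Z$ is {\bf attainable} if it is a limit of reachable curves marked by their own tangents, that is, with $v_j=\bfk(s_j)$. A curve is {\bf armed} if it is attainable with every finite list of marks of the form $(L,v_1),\dots,(L,v_N)$.
\end{definition}

The following rules are immediate. The last part of {\bf (R2)} follows by taking an a.e.\ convergent subsequence.
\begin{itemize}
\item[{\bf (R1)}] A marked curve which is a limit of attainable ones is attainable.
\item[{\bf (R2)}] Attainability is preserved if we repeat a mark, erase a mark other than the last, or cut the curve at $s_j$ and discard the marks after the $j$-th. For a.e.\ $s$, we may also cut at $s$ and use the single mark $(s,\bfk(s))$.
\item[{\bf (R3)}] Attainability is preserved if we prolong the curve inside $D$ by a segment in the direction $v_N$, adding the mark $v_N$ at the new end.
\end{itemize}

A moment field $m=m(\tau,x)$ acts on marked curves by
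\begin{equation}\label{flow}
\bfk_\tau=A\times\bfk,\qquad\frac{dv_j}{d\tau}=A(\tau,s_j)\times v_j,\qquad A(\tau,s)=\int_0^sm(\tau,\gamma(\tau,\sigma))\,d\sigma,
\end{equation}
while $L$ and the $s_j$ stay fixed. The right hand sides are Lipschitz continuous for the above distance, on curves of bounded length. The next lemma shows that this flow can be realized by tapping.

\begin{lemma}\label{l:flow}
Let $\tau\mapsto m(\tau,\cdot)\in C(V)$ be piecewise continuous on $[0,T]$. Let $Z(\tau)$ solve \eqref{flow}, remaining in $D$ and with tip state in $V$ for all $\tau\in[0,T]$. If $Z(0)$ is attainable, so is $Z(T)$.
\end{lemma}

\begin{proof}
{\bf 1.} We can approximate $m$ uniformly by piecewise constant positive combinations of fields $m_P$, $P\in\PP(V)$. Each combination can in turn be replaced by a fast cyclic switching among its terms. The solutions converge uniformly, so they eventually satisfy the same open constraints. By {\bf (R1)} it suffices to treat $m\equiv m_P$ for a single $P\in\PP(V)$.

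\step2 Take a reachable curve of length $L'$, close to some $Z(\tau)$. Prolong it by an arc ending transversally at $P$, and call $\ell_0$ the total length. Extend the tangent as a constant on $[\ell_0,\ell_0+1]$. With these initial data, consider the following equation for $(\bfk,\ell)\in\C([0,\ell_0+1];\R^3)\times\R$:
\begin{equation}\label{tap}
\bfk_\tau(s)=\Big(\int_0^{s\wedge\ell}\widehat m(\gamma(\sigma))\,d\sigma\Big)\times\bfk(s),\qquad
\frac{d\ell}{d\tau}=\frac{\int_0^\ell|\widehat m(\gamma(\sigma))|^2d\sigma}{-\la\nabla\phi(\gamma(\ell)),\bfk(\ell_0+1)\ra}\,,
\end{equation}
where $\widehat m(x)=(\gamma(\ell)-x)\times\nabla\phi(\gamma(\ell))$. The right hand side is Lipschitz near the initial data, so a unique solution exists on some interval $[0,\tau_0]$. Since $\ell$ is nondecreasing, $\bfk$ remains constant on $[\ell,\ell_0+1]$. Hence
\[
\frac d{d\tau}\phi(\gamma(\ell))=\int_0^\ell|\widehat m(\gamma)|^2d\sigma+\frac{d\ell}{d\tau}\,\la\nabla\phi(\gamma(\ell)),\bfk(\ell)\ra=0,
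\]
and the tip stays on $\partial\Omega$. For small $\tau_0$ no other point touches $\partial\Omega$, because a terminal piece remains transversal and the rest remains at positive distance. The tangent is obtained from the initial one by rotations which are Lipschitz in $s$, so $\gamma\in{\bf H}^2$.

The trajectory $Z(\cdot)$ is compact, so the arcs can be chosen as small perturbations of finitely many. Thus $\tau_0$ and the Lipschitz constant are uniform for all reachable curves near this trajectory. They do not depend on the curvature of these curves.

\step3 If $d\ell/d\tau$ vanishes at some $\tau$, then \eqref{tap} is at an equilibrium and the solution is constant. In this case $m_P(\gamma)\equiv0$, and we make no attempt at all. Otherwise we use $t=\ell(\tau)$ as time. Then \eqref{tap} becomes \eqref{model}, with $\bfu=0$ and $\omega$ given by \eqref{push}. Stopping at $\tau\le\tau_0$ and retracting to the length $L'$, we complete an admissible attempt.

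In both cases, since $\gamma(\ell)=P+O(\tau)$, we obtain a reachable curve whose tangent is
\[
\bfk(s)+\tau\Big(\int_0^sm_P(\gamma)\,d\sigma\Big)\times\bfk(s)+O(\tau^2),\qquad\hbox{uniformly for }s\in[0,L'].
\]
This is a step of a consistent Euler scheme for \eqref{flow}, marks included. Start from reachable curves converging to $Z(0)$, and perform $n$ steps of size $T/n$. By the discrete Gronwall inequality, the iterates stay close to $Z(\cdot)$ and the final ones converge to $Z(T)$.
\end{proof}

\subsection{Buckling at the tip}

Let $\bfe$ be an axis, with the notation of Definition~\ref{d:axis}. Choose an open ball $B$ centered at the origin and $\delta\in\,]0,1[$ such that
\begin{equation}\label{ball}
B\times\{v\in S^2;\ |v-\bfe|<2\delta\}\subset V .
\end{equation}
We call a curve {\it axial} if it has positive length, lies in $B$, and $\bfk(s)=\sigma(s)\bfe$, where $\sigma$ takes the values $\pm1$ and has finitely many jumps. Axial curves are equilibria of \eqref{flow} for $m=x\times\bfe$. Their instability lets us rotate the marks at the tip, with no effect on anything else in the limit.

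\begin{lemma}\label{l:joint}
Let $Z$ be an attainable marked axial curve, with $|v_N-\bfe|\le\delta/2$. Let $Q$ be a rotation about $\bff_1$ or $\bff_2$ by an angle $|\vartheta|\le\delta/2$. Replace $v_j$ by $Qv_j$ for all $j$ such that $s_j=L$, keeping the curve and the other marks fixed. Then the resulting marked curve is attainable.
\end{lemma}

\begin{proof}
{\bf 1.} Splitting $Q$ into equal small rotations, we may assume instead that $|v_N-\bfe|\le\delta$ and that $\beta\doteq2|\vartheta|>0$ is smaller than a constant depending only on the curve and the axis. Choose $i$ so that $Q$ is a rotation about $\bfe\times\bff_i$, with signed angle $\vartheta$, and drop the index $i$.

Apply the field \eqref{axis}, with $p=p(\tau)$. At a point $x=z\bfe+y\bff$ it equals $(-y+p(b-cz))\,\bfe\times\bff$. Hence the solution of \eqref{flow} is obtained by rotating the tangent and the marks at $s$ about $\bfe\times\bff$, by an angle $\theta(\tau,s)$ which satisfies
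\[
\theta_\tau=\int_0^s\big(-y+p(b-cz)\big)\,ds',\qquad y_s=\sigma\sin\theta,\quad z_s=\sigma\cos\theta .
\]
For a small $\eta>0$, introduce the variables $\zeta=s/\eta\in[0,X]$, $X=L/\eta$, and $t=t_0+\eta^2\tau\in[t_0,0]$. Within this proof $t$ is not the length. Denoting by $I$ the integration from $0$ to $\zeta$, we get
\begin{equation}\label{theta}
\theta_t=\frac b\eta\,p\,\zeta-I^2\big[\sigma(\sin\theta+c\,p\cos\theta)\big],\qquad\theta(t_0,\cdot)=0 .
\end{equation}
The constants below do not depend on $\eta$, $\beta$ or $t_0$.

\step2 Let $\Lambda=e^{i\pi/3}$. The linearized equation
\begin{equation}\label{lin}
\theta_t=\frac b\eta\,p\,\zeta-I^2[\sigma(\theta+cp)]
\end{equation}
has the solution $p=e^{\Lambda t}$, $\theta=e^{\Lambda t}\Theta(\zeta)$, where $\Phi=\Theta+c$ solves
\[
\Lambda\Phi''=-\sigma\Phi,\qquad\Phi(0)=c,\qquad\Lambda\Phi'(0)=b/\eta .
\]
Define $\mu(\zeta)=e^{i\pi/3}$ where $\sigma=1$, and $\mu(\zeta)=e^{-i\pi/6}$ where $\sigma=-1$. Then $\Lambda\mu^2=-\sigma$ and ${\rm Re}\,\mu\ge1/2$. Set
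\[
W(\zeta)=\exp\int_0^\zeta{\rm Re}\,\mu\,,\qquad a=|c|+|b|/\eta .
\]
We claim that, for small $\eta$,
\begin{equation}\label{mode}
|\Theta(\zeta)|\le C\,a\,W(\zeta),\qquad|\Theta(X)|\ge C^{-1}a\,W(X).
\end{equation}
Indeed, let $[\zeta_j,\zeta_{j+1}]$ be the maximal intervals where $\mu=\mu_j$ is constant, with $\zeta_0=0$. On each of them
\[
\Phi=\alpha_j^+e^{\mu_j(\zeta-\zeta_j)}+\alpha_j^-e^{-\mu_j(\zeta-\zeta_j)},\qquad2\alpha_j^\pm=\Phi(\zeta_j)\pm\Phi'(\zeta_j)/\mu_j .
\]
Whether $b=0$ or not, both $|\alpha_0^\pm|$ are comparable with $a$ for small $\eta$. The number of intervals is fixed, and their lengths tend to infinity as $\eta\to0$. If $|\alpha_j^\pm|$ are comparable with $aW(\zeta_j)$, then at $\zeta_{j+1}$ the modulus $|\Phi|$ is comparable with $aW$, and $\Phi'/\Phi=\mu_j+o(1)$. Since $\mu_j/\mu_{j+1}=\pm i$, both $|\alpha_{j+1}^\pm|$ are comparable with $aW(\zeta_{j+1})$. By induction \eqref{mode} holds for $\Phi$. It also holds for $\Theta$, because $|c|\le a$ and $W(X)\to\infty$.

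\step3 We now choose the control and an approximate solution:
\[
p(t)={\rm Re}\,\frac{2\vartheta\,e^{\Lambda t}}{\Theta(X)}\,,\qquad\bar\theta(t,\zeta)={\rm Re}\,\frac{2\vartheta\,e^{\Lambda t}\,\Theta(\zeta)}{\Theta(X)}\,.
\]
These solve \eqref{lin}, and $\bar\theta(0,X)=2\vartheta$. Consider the weight
\[
w(t,\zeta)\doteq\beta\,e^{t/2}\,\frac{W(\zeta)}{W(X)}\ \le\ \beta\,e^{t/2}e^{-(X-\zeta)/2}.
\]
Since $a$ is bounded below, \eqref{mode} gives $|\bar\theta|\le Cw$ and $|p(t)|\le Cw(t,0)$. In particular, $|p|\le p_0$ and $|cp|\le1$ for small $\eta$. The map $\theta\mapsto\sin\theta+cp\cos\theta$ then has Lipschitz constant at most $2$. Its value at $\bar\theta$ differs from $\bar\theta+cp$ by at most $Cw^3$.

Let $K=\int_{t_0}^tI^2(\cdot)\,dt'$. The logarithmic derivatives of $w^3$ in $t$ and $\zeta$ are at least $3/2$, hence $Kw^3\le\frac8{27}w^3$. Subtracting \eqref{lin} from \eqref{theta} we obtain
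\[
|\theta-\bar\theta|\ \le\ C\beta e^{t_0/2}+Cw^3+2K|\theta-\bar\theta| .
\]
Since $16/27<1$, iterating this inequality gives
\begin{equation}\label{err}
|\theta-\bar\theta|\ \le\ C'w^3+C\beta\,e^{t_0/2}\sum_{n\ge0}\frac{(2|t_0|X^2)^n}{n!\,(2n)!}\,.
\end{equation}
For fixed $X$, the series grows more slowly than any exponential in $|t_0|$. We can thus choose $t_0=t_0(\eta)$ so that the last term is at most $\min\{\eta,\beta/8\}$.

\step4 Assume $C'\beta^2\le1/8$ and $2\beta<\delta$. By \eqref{err}, $|\theta(t,X)|\le2\beta$ on $[t_0,0]$, and $\theta(0,X)/\vartheta\ge3/2$. Hence $\theta(t_1,X)=\vartheta$ at some $t_1\in\,]t_0,0[$. Moreover,
\[
|\theta(t,s/\eta)|\le C\beta\,e^{-(L-s)/(2\eta)}+\eta\qquad\hbox{for all }t\in[t_0,0],\ s\in[0,L].
\]
For small $\eta$ the curve therefore stays in $B$, and by \eqref{ball} its tip state stays in $V$. By Lemma~\ref{l:flow}, the marked curve at time $t_1$ is attainable. Letting $\eta\to0$ and using {\bf (R1)}, we conclude.
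\end{proof}

\begin{lemma}\label{l:arm}
If an axial curve is attainable with the mark $(L,\bfe)$, then it is armed.
\end{lemma}

\begin{proof}
Call a list $(v_1,\dots,v_N)$ good if the curve is attainable with the marks $v_1,\dots,v_N,\bfe$, all placed at $s=L$. The empty list is good. By {\bf (R2)}, appending $\bfe$ to a good list gives a good list.

Take a good list and a rotation $Q$ as in Lemma~\ref{l:joint}. Prolong the curve by a short segment in the direction $\bfe$, using {\bf (R3)}. Apply Lemma~\ref{l:joint} with $Q^{-1}$, which moves only the new mark, and let the length of the segment tend to zero. This shows that the original curve is attainable with the marks $v_1,\dots,v_N,\bfe,Q^{-1}\bfe$, all at $s=L$. Applying the lemma again with $Q$, and erasing the mark $Q\bfe$, we find that $(Qv_1,\dots,Qv_N)$ is good.

Finite products of these rotations fill $SO(3)$. Hence good lists are invariant under all rotations. Given any list, choose $Q\in SO(3)$ with $Q\bfe=v_N$. By induction on $N$, the list $(Q^{-1}v_1,\dots,Q^{-1}v_{N-1})$ is good. Appending $\bfe$ and applying $Q$, we see that $(v_1,\dots,v_N)$ is good. The final mark $\bfe$ is removed by {\bf (R2)}.
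\end{proof}

\subsection{Turning at the base}

The direction $\bfk_0$ need not be an axis. The next lemma shows that this does not matter.

\begin{lemma}\label{l:base}
For every $v\in S^2$, the curve of length zero with mark $(0,v)$ is attainable.
\end{lemma}

\begin{proof}
{\bf 1.} Let $S$ be the set of such directions. It is compact and contains $\bfk_0$. For $v\in S^2$, let $\Sigma(v)\subset\R^3$ be the closure of the cone $\{m(0)\,;\ m\in C(V(v))\}$. Given $v\in S$ and a piecewise constant $M:[0,T]\to\Sigma(v)$, consider
\begin{equation}\label{two}
\dot v_1=M\times v_1,\qquad\dot v_2=2M\times v_2,\qquad v_1(0)=v_2(0)=v .
\end{equation}
We claim that, if $v_2$ stays in $U(v)$, then $v_1(T)\in S$. By approximation we may assume $M(\tau)=m(\tau,0)$, with $m$ piecewise constant in $C(V(v))$. By {\bf (R3)}, the segment of length $2\eta$ with marks $(\eta,v)$, $(2\eta,v)$ is attainable. Apply to it the field $m/\eta$. In \eqref{flow} we have $A(\tau,j\eta)=jM(\tau)+O(\eta)$ for $j=1,2$. The claim follows from Lemma~\ref{l:flow}, cutting at the first mark and letting $\eta\to0$.

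\step2 If $\Sigma(v)$ contains a plane for some $v\in S$, then $S=S^2$. Indeed, let $M_1,M_2$ be an orthonormal basis of the plane and $M_3=M_1\times M_2$. Taking componentwise cross products of $(M_1,2M_1)$ and $(M_2,2M_2)$ we obtain, up to signs, $(M_3,4M_3)$, $(M_1,8M_1)$ and $(M_2,8M_2)$. The Lie algebra generated is thus $so(3)\oplus so(3)$. By the Rashevskii--Chow theorem \cite{AS}, a symmetric, bracket generating family of smooth vector fields joins any two points of a connected manifold. Applied to \eqref{two} on $S^2\times U(v)$, this shows that $v_1(T)$ can be arbitrary.

\step3 Let $g=\arctan r$, a bounded, lower semicontinuous function on $S^2$. For $q\in\R^3$, denote by $\partial_q$ the derivative along the field $v'\mapsto q\times v'$, and by $Q_\tau$ the corresponding rotations. We claim that, in the sense of distributions,
\begin{equation}\label{mono}
\partial_qg\ge0\quad\hbox{on }U(v),\qquad\hbox{for every $q$ in the dual cone of }\Sigma(v).
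\end{equation}
To see this, follow an orbit $Q_\tau v'$ inside $U(v)$, and take $0<\rho<r(v')$. Suppose that the segment from $0$ to $\rho\,Q_\tau v'$ meets $\partial\Omega$, for the first time at $\tau_*>0$. Let $P$ be the contact point closest to the origin. The point $x(\tau)=Q_{\tau-\tau_*}P$ lies in $D$ for $0\le\tau<\tau_*$. For $\tau$ near $\tau_*$, Lemma~\ref{l:vis} gives $\pi(x(\tau))\in\PP(V(v))$. By \eqref{dual},
\[
\frac d{d\tau}\phi(x(\tau))=\la q,m_{\pi(x(\tau))}(0)\ra\ge0 .
\]
This contradicts $\phi(x(\tau_*))=0$. Hence $r$ is nondecreasing along the orbit, proving \eqref{mono}.

\step4 Choose a smooth $\chi\ge0$ such that $\chi(\la v,v'\ra)>0$ exactly on the cap $U'(v)=\{|v'-v|<\delta_0/2\}$, and define
\[
\Psi(v)=\int_{S^2}\chi(\la v,v'\ra)\,g(v')\,dv' .
\]
By rotation invariance, $\partial_q\Psi(v)=\la q,v\times\nabla\Psi(v)\ra$ is the value of the distribution $\partial_qg$ on the test function $\chi(\la v,\cdot\ra)$. From \eqref{mono} and the bipolar theorem it follows that $M\doteq v\times\nabla\Psi(v)\in\Sigma(v)$. Notice that $M\times v=\nabla\Psi(v)$.

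Now let $v$ maximize $\Psi$ over $S$. By step {\bf 1} we must have $\nabla\Psi(v)=0$. By \eqref{mono}, this forces $\partial_qg=0$ on $U'(v)$, for every $q$ in the dual cone of $\Sigma(v)$.

\step5 By step {\bf 2} we may assume that $\Sigma(v)$ contains no plane. Its dual cone then contains two independent vectors. Taking the commutator, we get $\partial_qg=0$ for all $q\in\R^3$. Hence $r$ is a.e.\ equal to a constant $r_*$ on $U'(v)$.

If $r_*=+\infty$, the open cone over $U'(v)$ does not meet $\Omega$, hence it lies in $D$. By Lemma~\ref{l:sky}, either $C(V(v))$ contains a plane of couples, or $D$ is the exterior of a ball with center $x_0\ne0$ and $\Sigma(v)$ contains $x_0\times\bfn$ for all $\bfn\in S^2$. In both cases $\Sigma(v)$ contains a plane, which was excluded.

If $r_*<\infty$, the cap $r_*U'(v)$ lies in $\partial\Omega$. By Lemma~\ref{l:vis}, $C(V(v))$ contains $m_{r_*v'}(x)=x\times v'$ for a.e.\ $v'\in U'(v)$, and by closure for all $v'\in U'(v)$. Thus $v$ is an axis, with $(b_i,c_i)=(0,-1)$. By {\bf (R3)} and Lemma~\ref{l:arm}, all short segments in the direction $v$ are armed. Letting their length tend to zero, we obtain $S=S^2$.
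\end{proof}

\section{A controllability result}\label{s:5}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
Let $h\equiv0$, $\kappa_0>0$, $\bfk_0\in S^2$, and assume {\bf (H)}. Let $\gamma^*:[0,L^*]\to D$ be any Lipschitz curve with unit speed and $\gamma^*(0)=0$. Then for every $\ve>0$ there exists a reachable curve $\gamma:[0,\ell]\to D$ such that
\[
\gamma(\ell)=\gamma^*(L^*),\qquad|\ell-L^*|+\int_0^{\ell\wedge L^*}|\gamma_s-\gamma^*_s|\,ds<\ve .
\]
\end{theorem}

\begin{proof}
Fix an axis $\bfe$, by Lemma~\ref{l:axis}, and an open ball $B$ centered at the origin for which both {\bf (H)} and \eqref{ball} hold. Let ${\cal O}_L$ be the set of curves in $D$ of length $L$ with $\gamma(L)\in B$. Identifying curves with their tangents, this is an open subset of $\L^1([0,L];S^2)$.

\step1 Let $P\in\PP$, and let $\gamma(\tau,\cdot)\in{\cal O}_L$, $\tau\in[0,T]$, solve \eqref{flow} with $m=m_P$. We claim that if the initial curve is armed, so is the final one.

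Call $Q(\tau)$ the rotation which \eqref{flow} induces on the marks at $s=L$. By {\bf (H)}, the openness of accessibility, and compactness, there exist times $0=\tau_0<\dots<\tau_n=T$ and unit vectors $w_1,\dots,w_n$ such that $P$ is accessible from $(\gamma(\tau,L),Q(\tau)w_i)$ for all $\tau\in[\tau_{i-1},\tau_i]$. Given any list $v_1,\dots,v_N$, put at the end of the initial curve the marks
\[
Q(T)^{-1}v_1,\ \dots,\ Q(T)^{-1}v_N,\ w_n,\ \dots,\ w_1 .
\]
On each interval apply Lemma~\ref{l:flow}, where $V$ is the set of states from which $P$ is accessible. Then discard the last mark by {\bf (R2)}. At time $T$ we are left with $v_1,\dots,v_N$, proving the claim.

By the approximation in step {\bf 1} of Lemma~\ref{l:flow}, the claim extends to every $m$ in the closed convex cone generated by these fields. In particular it holds for all couples $M$ in some plane $\Pi$. For these, \eqref{flow} reads
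\begin{equation}\label{bloch}
\bfk_\tau(\tau,s)=s\,M\times\bfk(\tau,s).
\end{equation}

\step2 We now argue as in \cite{LK}, keeping track of the constraint. For $a\in\L^1([0,L];\R^3)$, let $e^a\bfk$ be obtained by rotating $\bfk(s)$ about $a(s)$ by the angle $|a(s)|$. Let $\mathfrak g$ be the set of all $a$ with the following property: if $\bfk$ is armed, $T\in\R$, and $e^{\tau a}\bfk\in{\cal O}_L$ for all $\tau$ between $0$ and $T$, then $e^{Ta}\bfk$ is armed.

Clearly $\mathfrak g$ is invariant under multiplication by real numbers. Since $|e^{\tau a}\bfk-e^{\tau b}\bfk|\le|\tau|\,|a-b|$ pointwise, {\bf (R1)} shows that $\mathfrak g$ is closed in $\L^1$. For bounded $a,b\in\mathfrak g$ and $T>0$, we have
\[
\big(e^{Ta/n}e^{Tb/n}\big)^n\to e^{T(a+b)},\qquad\big(e^{\lambda_na}e^{\lambda_nb}e^{-\lambda_na}e^{-\lambda_nb}\big)^n\to e^{T\,a\times b},\qquad\lambda_n=\sqrt{T/n},
\]
uniformly in $s$. All intermediate states are uniformly close to the limit path. Hence $a+b$ and $a\times b$ lie in $\mathfrak g$.

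Let $M_1,M_2$ be an orthonormal basis of $\Pi$ and $M_3=M_1\times M_2$. By \eqref{bloch}, $\mathfrak g$ contains $sM_1$ and $sM_2$. Taking cross products, it contains the span of
\[
s^{2j+1}M_1,\qquad s^{2j+1}M_2,\qquad s^{2j+2}M_3,\qquad j\ge0 .
\]
By the Weierstrass theorem this span is dense in $\L^1$. Therefore $\mathfrak g=\L^1([0,L];\R^3)$.

\step3 Let $\bfk\in{\cal O}_L$, and let $\tilde\bfk$ be close to $\bfk$. Choose measurably a rotation vector $a(s)$ which takes $\bfk(s)$ to $\tilde\bfk(s)$ along a shortest geodesic. Then $|e^{\tau a}\bfk-\bfk|\le|\tilde\bfk-\bfk|$ for $\tau\in[0,1]$, so this path stays in ${\cal O}_L$. By step {\bf 2}, $\bfk$ is armed if and only if $\tilde\bfk$ is. Hence {\it the property of being armed is preserved along every continuous path in ${\cal O}_L$.}

\step4 We claim that all curves of positive length contained in $B$ are armed. Let ${\bf z}(s)=\pm\bfe$ change sign at the integer multiples of a small number. Given a curve of length $L$ in $B$ and $\lambda\in[0,1]$, set
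\[
\bfk_\lambda(s)=\bfk(s/\lambda)\quad\hbox{for }s<\lambda L,\qquad\bfk_\lambda(s)={\bf z}(s)\quad\hbox{for }\lambda L\le s\le L .
\]
For every sufficiently fine zigzag ${\bf z}$, this is a continuous path of curves in $B$, joining $\bfk$ to ${\bf z}$. By step {\bf 3}, if one curve of length $L$ in $B$ is armed, all of them are.

Let $\rho$ be the radius of $B$. By Lemma~\ref{l:base}, {\bf (R3)} and Lemma~\ref{l:arm}, every segment of length $0<L<\rho$ in the direction $\bfe$ is armed. This proves the claim for $L<\rho$. Assume that it holds for some length $L$, and take an axial curve of length $L$ ending at the origin. It is attainable with the mark $(L,\bfe)$. Prolong it in the direction $\bfe$ by any length $L'<\rho$. The new curve is axial, and it is armed by Lemma~\ref{l:arm}. Thus the claim holds for $L+L'$, and by induction for all lengths.

\step5 Append to $\gamma^*$ a segment of small length $\eta$ inside $D$, traversed forward and then backward. This gives a curve $\gamma^\sharp$ of length $L^\sharp=L^*+2\eta$, with the same endpoint. For $\lambda\in[0,L^\sharp]$, consider the curve of length $2L^\sharp$ which follows $\gamma^\sharp$ on $[0,\lambda]$, retraces it back to the origin, and then continues with tangent ${\bf z}$. These curves form a continuous path in ${\cal O}_{2L^\sharp}$, and the first one lies in $B$. By steps {\bf 3} and {\bf 4}, the full hairpin obtained for $\lambda=L^\sharp$ is armed.

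By {\bf (R2)} we can cut it at some $s\in\,]L^*+\eta,L^*+2\eta[$, with the true tangent as a mark. From this tip state, a segment in $D$ of length $<\eta$ leads to $\gamma^*(L^*)$. Every sufficiently close reachable curve can thus be prolonged by an arc in $D$, of length $<2\eta$, ending exactly at $\gamma^*(L^*)$. Since $\eta$ is arbitrary, the theorem is proved.
\end{proof}

\begin{corollary}\label{c:main}
Let $h\equiv0$, and let $\kappa_0>0$ and $\bfk_0\in S^2$ be arbitrary.
\begin{itemize}
\item[(i)] In each of the three cases of Lemma~\ref{l:H}, the conclusion of Theorem~\ref{t:main} holds.
\item[(ii)] If $D$ contains an open cone with vertex at the base, then every point of $D$ is the tip of a reachable curve.
\end{itemize}
\end{corollary}

\begin{proof}
It only remains to prove (ii) when $D$ is the exterior of a ball. Let $v$ be a unit vector in the cone. By Lemma~\ref{l:base}, some reachable curve has its tip state in $V(v)$. As in the proof of Lemma~\ref{l:sky}, it can be prolonged to any state far from the ball. From there the target is reached along a radial segment.
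\end{proof}

\section{Soft soil and unknown environments}\label{s:6}

A plan involves finitely many transversal contacts and avoids breakdown configurations. This makes it stable under perturbations.

\begin{lemma}\label{l:stab}
Consider a plan which is admissible for $h\equiv0$, and let $\ve>0$. There exists $h_0>0$ such that, for every continuous $h$ with $0\le h\le h_0$, the plan can be carried out by a solution of \eqref{model} and {\bf (OP)}. Every such solution has contacts only at the tip, and its final tip is within $\ve$ of the unperturbed one. The same holds after sufficiently small changes of the durations, of the lengths $\ell_i$, and of the controls in $\L^1_{loc}$. These changes preserve admissibility.
\end{lemma}

\begin{proof}
{\bf 1.} We work with pairs $(t,\bfk)$ near the unperturbed trajectory, using the uniform norm and extending $\bfk$ as in \eqref{model}. The two soil terms in {\bf (OP)} are convex in $\omega$, and Lipschitz on $\L^2$ with constant $Ch_0$. If $\omega_h$ and $\omega_0$ are the minimizers with and without them on the same closed convex set, then
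\[
\|\omega_h-\omega_0\|^2\le\|\omega_h\|^2-\|\omega_0\|^2\le Ch_0\|\omega_h-\omega_0\| .
\]
Let $\omega^{free}$ be the unconstrained minimizer. Near a pushing stage, let $\omega^{push}$ be the minimizer on the hyperplane $\la\nabla\phi(P),\dot P\ra=0$. Then $\omega^{free}=O(h_0)$, while $\omega^{push}$ differs by $O(h_0)$ from \eqref{push}, where $\bfn$ is replaced by $\nabla\phi$. By uniform convexity, both depend continuously on $(t,\bfk)$.

\step2 Near a pushing stage, transversality implies that $\omega^{free}$ gives $\la\nabla\phi(P),\dot P\ra<0$. Hence the tip cannot leave the wall once it has arrived, and the solution of {\bf (OP)} is $\omega^{push}$ as long as there is no other contact. Conversely, the evolution with $\omega=\omega^{push}$ preserves the equation $\phi(P)=0$.

With either choice of $\omega$, equation \eqref{model} has local solutions by Schauder's theorem. Indeed, $\bfk$ is obtained from its initial value by rotations which are equicontinuous in $(t,s)$, because $\omega$ is bounded in $\L^2$. The unperturbed equations are Lipschitz, so by Gronwall's inequality all these solutions stay close to the unperturbed one and can be continued through the stage. By transversality, the contact times are close as well and no other contact appears. Repeating the argument for each of the finitely many stages, we conclude.
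\end{proof}

\begin{corollary}
For each $\kappa_0>0$ there is a countable list of plans, independent of $\Omega$ and $\bfk_0$, with the following property. Assume {\bf (H)}, or assume that $D$ contains an open cone with vertex at the base. Then, for every nonempty open set ${\cal T}\subset D$, some plan in the list brings the tip into ${\cal T}$ whenever $h$ is continuous and $0\le h\le h_0$. Here $h_0>0$ depends on ${\cal T},\Omega,\bfk_0,\kappa_0$ and $\alpha$.
\end{corollary}

\begin{proof}
List all plans with rational durations and lengths, whose controls are step functions bounded by $\kappa_0$, with rational values and finitely many rational jump times. Apply Theorem~\ref{t:main} or Corollary~\ref{c:main}, then Lemma~\ref{l:stab}.
\end{proof}

Thus the list of candidate plans requires no map of the environment, and each plan only needs to detect when the tip touches a wall.

\begin{remark}
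We do not know whether {\bf (H)} can be dropped for an arbitrary base point in a bounded cavity, or which targets are reachable for a fixed hardness $h>0$. The proof gives no useful bound on the number of restarts, or on the curvature acquired by the body. It also uses the fact that, in the model of \cite{ABC}, the root has no thickness and does not interact with itself.
\end{remark}

\end{document}
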